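# A Short Proof of Convergence for Non-Bayesian Social Learning with Uncertain Models over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uribe, Hare, Kaplan, and Jadbabaie introduced a social learning rule for agents whose statistical models come from finite data and whose links are directed and time-varying. They proved that every log-belief converges to the network average of a Dirichlet log-likelihood ratio. We give a short proof of the full theorem. The beliefs are compared with a fixed threshold, and their total weighted shortfall is shown to drop by a fixed amount at regular intervals until it is zero. The argument needs no ergodicity theorem for matrix products, no uniform lower bound on the agents' weights, and no Stirling approximation. The only result used without proof is the strong law of large numbers.

## I. Introduction

In non-Bayesian social learning, agents test hypotheses by repeatedly combining private signals with the beliefs of their neighbors [1]. Classical rules require the signal distribution under each hypothesis to be known exactly. Uribe, Hare, Kaplan, and Jadbabaie [2] replaced this knowledge with a finite training sample. Their rule spreads an *uncertain likelihood ratio* through the network by the push-sum protocol [3], and their main theorem identifies the limit of the beliefs.

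The proof in [2] finds the single-agent limit from Stirling's series, as does the companion paper on fixed networks [4]. A later paper, also on fixed networks, treats general parametric models by Bayes' rule and posterior concentration, with convergence in probability [5]. The network part of [2] follows the analysis of perturbed push-sum by Nedić and Olshevsky [6]. Other analyses of push-sum first pass to a row-stochastic iteration [7], [8]. These network arguments all estimate the distance to consensus through the geometric approach of long matrix products to rank one.

We follow only a sign. Picture agents who hold credit or debt and keep passing shares of it to their neighbors, while small errors enter their accounts. Suppose the net balance of the network stays above a positive constant. Then, over any time window of a suitable fixed length, every agent receives a definite amount of credit, which eventually exceeds the errors made in that window. Passing debt around does not increase it, so all debt is cleared in finite time. With the accounts defined as weighted differences between the log-beliefs and a threshold, this shows that all agents end up on the correct side of every threshold other than the claimed limit.

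The contribution of this paper is this proof. The theorem and the algorithm belong to [2], and several ingredients have precedents. Lemma 3 and its proof are standard; see [9, Lemma 2]. Cancellation of positive and negative mass under a positive matrix underlies the classical contraction estimates of Markov, Doeblin, and Dobrushin [10]. The invariance of push-sum under a common shift of its ratios is used in [11]. The quantity $F_k$ in Section III is the multinomial case of the posterior predictive probability in [5, Eq. (17)]. We have not seen the finite-time sign argument of Lemma 4 used for perturbed push-sum.

**Notation:** Time is a subscript and agents are superscripts. We write $[x]_l$ and $[A]_{ij}$ for entries, $\mathbf 1$ for the all-ones vector, and $x'$ for the transpose. Put $A_{k:t}=A_k\cdots A_t$ for $k\ge t$, and $A_{t-1:t}=I$. Vector inequalities are entrywise, as are the positive and negative parts $x^\pm=\max\{\pm x,0\}$. We use $0^0=1$ and $\log 0=-\infty$.

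## II. Problem Formulation, Algorithm, and Result

This section recalls the model and the update rule of [2] and states the theorem.

The agents form the set $V=\{1,\dots,m\}$. There is a finite set of hypotheses $\Theta$, and the true state is $\theta^*$. Agent $i$ observes i.i.d. symbols $s^i_1,s^i_2,\dots$ in $\{1,\dots,M\}$ with distribution $p^i_{\theta^*}$. The vector $n^i_k$ counts the occurrences of each symbol among the first $k$ observations, with $n^i_0=0$. For each $\theta\in\Theta$, the agent also holds the count vector $Z^i_\theta\in\mathbb Z_{\ge0}^M$ of a training sample of size $R^i_\theta=\mathbf 1'Z^i_\theta$. These counts are multinomial in [2], but their distribution will play no role.

At time $k$, agent $j$ sends to agent $i$ if $(j,i)$ is an edge of the directed graph $\mathcal G_k=(V,E_k)$. Let $N^i_k$ consist of $i$ and its in-neighbors, and let $d^j_k$ be the number of out-neighbors of $j$ other than $j$. Starting from $y^i_0=\mu^i_0(\theta)=1$, the agents compute

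$$
y^i_{k+1}=\sum_{j\in N^i_k}\frac{y^j_k}{d^j_k+1},\qquad
\mu^i_{k+1}(\theta)=\Bigg(\ell^i_{k+1}(\theta)\prod_{j\in N^i_k}\mu^j_k(\theta)^{\frac{y^j_k}{d^j_k+1}}\Bigg)^{1/y^i_{k+1}},\tag{1}
$$

where

$$
\ell^i_k(\theta)=\frac{[Z^i_\theta]_{s^i_k}+[n^i_k]_{s^i_k}}{[n^i_k]_{s^i_k}}\cdot\frac{k+M-1}{R^i_\theta+k+M-1}.\tag{2}
$$

All the quantities defined in (1) and (2) are positive.

**Assumption 1.** For some integer $B\ge1$, the graph $\big(V,\bigcup_{t=qB}^{(q+1)B-1}E_t\big)$ is strongly connected for every integer $q\ge0$.

For a count vector $Z$ with sum $R$ and a probability vector $p$, the Dirichlet density is

$$
\operatorname{Dirichlet}(p;Z+\mathbf 1)=(R+M-1)!\,\prod_{l=1}^M\frac{[p]_l^{[Z]_l}}{[Z]_l!}.\tag{3}
$$

**Theorem 1** ([2, Theorem 1]). *Under Assumption 1, almost surely, for all $i\in V$ and $\theta\in\Theta$,*

$$
\lim_{k\to\infty}\log\mu^i_k(\theta)=\frac1m\sum_{j=1}^m\log\frac{\operatorname{Dirichlet}(p^j_{\theta^*};Z^j_\theta+\mathbf 1)}{\operatorname{Dirichlet}(p^j_{\theta^*};\mathbf 1)}.\tag{4}
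$$

The vectors $p^j_{\theta^*}$ may have zero entries, so the right side may be $-\infty$. The proof covers this case.

**Remark 1.** We have made explicit the conventions on which the proof in [2] relies. Each agent keeps a share for itself, connectivity is strong, the initial beliefs equal $1$, and $M$ is the number of symbols. The Beta function is printed upside down in the statement in [2]. Formula (3) is the usual normalization, which is the one used in the proof there.

## III. Centralized Estimation with Uncertain Models

Here we treat one agent and one hypothesis, and omit both indices. The product of the factors (2) telescopes.

**Lemma 2.** *For any symbol sequence with $n_k/k\to p$,*

$$
\ell_k\to1\qquad\text{and}\qquad\prod_{t=1}^k\ell_t\to\frac{\operatorname{Dirichlet}(p;Z+\mathbf 1)}{\operatorname{Dirichlet}(p;\mathbf 1)}.
$$

*Proof.* The sequence $[n_k]_{s_k}$ takes any given value at most $M$ times, once for each symbol. It therefore tends to infinity, and (2) gives $\ell_k\to1$.

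Define

$$
F_k=\frac{\prod_{l=1}^M\prod_{r=1}^{[Z]_l}\big([n_k]_l+r\big)}{\prod_{r=1}^{R}(k+M-1+r)}.
$$

From time $k-1$ to time $k$, the count of $s_k$ rises by one and the other counts stay fixed. So the numerator is multiplied by $([n_k]_{s_k}+[Z]_{s_k})/[n_k]_{s_k}$, and the denominator by $(k+M-1+R)/(k+M-1)$. Hence $F_k/F_{k-1}=\ell_k$ and $\prod_{t\le k}\ell_t=F_k/F_0$.

The numerator and the denominator of $F_k$ each have $R$ factors. Dividing every factor by $k$ gives $F_k\to\prod_l[p]_l^{[Z]_l}$. Since $F_0=(M-1)!\,\prod_l[Z]_l!\,/\,(R+M-1)!$, the claim follows from (3). ∎

## IV. Convergence of Social Learning with Uncertain Models

We now prove two facts about the network and deduce Theorem 1. Let $[A_k]_{ij}=1/(d^j_k+1)$ for $j\in N^i_k$, and $[A_k]_{ij}=0$ otherwise. Then $\mathbf 1'A_k=\mathbf 1'$, the diagonal of $A_k$ is positive, and every nonzero entry is at least $1/m$. Assumption 1 is in force throughout. Set $T=mB$ and $P_k=A_{k+T-1:k}$.

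**Lemma 3.** *Every entry of every $P_k$ is at least $m^{-T}$.*

*Proof.* Fix $j$ and $k$. For $t\ge k$ let $U_t=\{i:[A_{t-1:k}]_{ij}>0\}$. Then $U_k=\{j\}$, and $U_{t+1}$ consists of $U_t$ and its out-neighbors in $\mathcal G_t$. By Assumption 1, this set gains a node during each full block $[qB,(q+1)B)$ until it equals $V$. The interval $[k,k+T)$ contains at least $m-1$ full blocks, so $U_{k+T}=V$. Thus each entry of $P_k$ is positive, and hence is at least a product of $T$ nonzero entries of the matrices $A_t$. ∎

**Lemma 4.** *Let $v_{k+1}=A_kv_k+e_{k+1}$ in $\mathbb R^m$, where $e_k\to0$ and $\liminf_k\mathbf 1'v_k\in(0,\infty]$. Then $v_k\ge0$ for all large $k$.*

*Proof.* Iterating the recursion $T$ times gives

$$
v_{k+T}=P_kv_k^+-P_kv_k^-+\sum_{t=k+1}^{k+T}A_{k+T-1:t}\,e_t .
$$

The last sum tends to $0$, because it has $T$ terms and its matrices have entries in $[0,1]$. By Lemma 3 and $\mathbf 1'v_k^+\ge\mathbf 1'v_k$, we have $P_kv_k^+\ge m^{-T}(\mathbf 1'v_k)\mathbf 1$. So there are $\varepsilon>0$ and $K$ such that

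$$
-v_{k+T}\le P_kv_k^--\varepsilon\mathbf 1\qquad\text{for all }k\ge K.\tag{5}
$$

Let $D_k=\mathbf 1'v_k^-$ be the total debt. The vector $P_kv_k^-$ is nonnegative, and its entries sum to $D_k$. If $v_{k+T}$ has negative entries, summing (5) over them gives $D_{k+T}\le D_k-\varepsilon$. Otherwise $D_{k+T}=0$. Thus

$$
D_{k+T}\le\max\{D_k-\varepsilon,\,0\}\qquad\text{for all }k\ge K.\tag{6}
$$

Along each of the $T$ residue classes modulo $T$, the debt therefore reaches $0$ and stays there. ∎

*Proof of Theorem 1.* By the strong law of large numbers, almost surely $n^j_k/k\to p^j_{\theta^*}$ for all $j$. Fix such an outcome and a hypothesis $\theta$, and let $c\in[-\infty,\infty)$ be the right side of (4). For a real threshold $a$, put

$$
[v_k]_i=y^i_k\big(\log\mu^i_k(\theta)-a\big),\qquad[e_k]_i=\log\ell^i_k(\theta).
$$

The two updates in (1) give $v_{k+1}=A_kv_k+e_{k+1}$, with $v_0=-a\mathbf 1$. By Lemma 2 and $\mathbf 1'A_k=\mathbf 1'$,

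$$
e_k\to0,\qquad \mathbf 1'v_k=-ma+\sum_{j=1}^m\log\prod_{t=1}^k\ell^j_t(\theta)\;\longrightarrow\;m(c-a).
$$

If $a<c$, then Lemma 4 and $y^i_k>0$ give $\log\mu^i_k(\theta)\ge a$ for all large $k$. If $a>c$, then Lemma 4 applied to $-v_k$ gives $\log\mu^i_k(\theta)\le a$ for all large $k$. Hence $\log\mu^i_k(\theta)\to c$, also when $c=-\infty$. ∎

**Remark 2.** After its first sentence the proof is deterministic. So (4) holds for all signal sequences whose empirical frequencies converge to the vectors $p^j_{\theta^*}$, and for all graph sequences satisfying Assumption 1, even those chosen in response to the signals. Other positive initial beliefs change only $v_0$, and add $\frac1m\sum_j\log\mu^j_0(\theta)$ to the limit.

## V. Comparative Analysis

This section records which steps of the earlier proofs have been removed. The network argument of [2] imports three results:

1. There are stochastic vectors $\phi_k$ and constants $C>0$, $\lambda\in(0,1)$ with $|[A_{k:t}]_{ij}-[\phi_k]_i|\le C\lambda^{k-t}$ [6, Corollary 2(a)].
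2. The weights $y^i_k$ are bounded away from zero [6, Corollary 2(b)].
3. The convolution of a null sequence with a decaying geometric sequence tends to zero [12, Lemma 3.1].

It then expands the numerator and the denominator of the log-belief over the whole past and estimates their quotient. One can shorten that text by quoting a tracking theorem for perturbed push-sum, such as [6, Lemma 1(b)] or [7, Corollary 2]. Those theorems contain the difficulty, and their proofs use versions of the same three results.

The proof above neither uses nor reproves any of the three. It keeps only Lemma 3, the reachability fact from which the first two are derived. Geometric contraction is replaced by the finite descent (6). Only the sign of $[v_k]_i$ matters, so positivity of $y^i_k$ is enough. The errors of each window are absorbed within that window by (5), so there is no convolution to estimate.

On the statistical side, the identity $\ell_k=F_k/F_{k-1}$ replaces both the Beta-function calculation and the Stirling expansion of [2].

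## VI. Conclusions

The convergence theorem of Uribe, Hare, Kaplan, and Jadbabaie follows from a telescoping product and from the fact that a persistent positive balance clears all debt in finite time. The proof is pathwise and treats finite and infinite limits together. Like the theorem, it asserts no rate of convergence. For explicit tracking errors, the quantitative bounds of [6] and [7] remain the appropriate tools.
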